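# On the Classification of Convolutional Architectures by Their Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

One convolutional architecture is more expressive than another if the second must grow very large to reproduce the functions of the first. Sharir and Shashua proved that overlapping architectures, whose filters are larger than their strides, have an exponential advantage of this kind over non-overlapping ones. Their proof concerns an arithmetic surrogate for ConvNets, and it does not compare overlapping architectures with each other. We compare every pair of architectures, with arbitrary depths, filter sizes and strides, for standard ConvNets with sigmoid, tanh or SiLU activations. One integer, the *overlap deficit*, counts the pixels by which the receptive fields of one architecture fail to cover those of the other at equal distance from the output. For almost all weights, approximation to arbitrary accuracy requires size exponential in the deficit, and for bounded filters such a size suffices. In particular, the benefit of overlapping does not saturate, contrary to a conjecture of Sharir and Shashua: enlarging the filters of a conv-pool network by one pixel gives an exponential gain at equal depth. We also prove this in their original model, where it holds at constant error.

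## 1 Introduction

Most of what is known about the expressive value of network design concerns depth (Eldan and Shamir, 2016; Telgarsky, 2016; Cohen et al., 2016). A convolutional network, however, is specified by a whole schedule of filter sizes and strides, and networks of equal depth can be wired very differently. Sharir and Shashua (2018) studied these choices through *overlaps*, which occur when a filter is larger than its stride. They worked with Convolutional Arithmetic Circuits (ConvACs), in which products replace the usual activations, and showed that a generic overlapping ConvAC can be matched by a non-overlapping one only at exponential cost.

To state the general problem, call the network to be reproduced the *target*. Another network *simulates* it if its weights can be chosen to approximate the target arbitrarily well on a grid of inputs, in which each of $N$ pixels takes $M$ values. Memorizing the grid costs about $M^N$. We ask when much less is enough.

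The earlier analysis bounds the rank of a matrix associated with a cut through the middle of the image. That rank is small when the simulator is non-overlapping, but it becomes exponential once the simulator has any overlap. So the basic question remained open: **given two convolutional architectures, when can one efficiently simulate the other?** Sharir and Shashua also observed that, for equal parameter counts, all their overlapping networks fit the data about equally well. They conjectured that the smallest overlap already provides the full expressive benefit. This raises a second question: **does the benefit of overlapping saturate?**

We answer both for all-convolutional networks with sigmoid, tanh or SiLU activations. Align the two architectures at their outputs. For every site of the target, find the site in the corresponding layer of the simulator that sees most of its receptive field, and count the pixels that it misses. Let $\delta$ be the largest such count. For targets with bounded filters and almost all weights, we prove that the cost of simulation is $M^{\Theta(\delta)}$, up to polynomial factors. The lower bound holds for single-channel targets with shared weights, and it allows the weights of the simulator to be unbounded.

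For the common architecture that alternates $B\times B$ convolutions with $2\times2$ downsampling, filters of size $B+1$ cost $M^{\Omega(N/B)}$ to simulate with filters of size $B$. On the other hand, two fully-connected layers at the top exactly compensate for halving the overlap $B-1$. A small overlap can therefore be amplified by a few layers, whereas an absent overlap cannot. Finally, we show that saturation fails for ConvACs too, even at constant approximation error.

## 2 Convolutional Networks with Smooth Activations

The input is an $H\times H$ array of $N=H^2$ *pixels*. Each pixel holds one of $M\ge2$ templates, so an input is an element $x\in[M]^N$. Layer 0, the representation layer, maps a pixel holding template $a$ to the $a$-th row of a fixed non-singular matrix $F\in\mathbb R^{M\times M}$. One-hot encoding is the case $F=I$. The table of a network's values on $[M]^N$ is its *grid tensor* (Cohen and Shashua, 2016).

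An *architecture* $A$ is a sequence of $L$ filter sizes and strides $R^{(l)}\ge S^{(l)}\ge1$ with $\prod_l S^{(l)}=H$. Layer $l$ is a square array of *sites*, indexed from zero, with side $H/(S^{(1)}\cdots S^{(l)})$. The *parents* of site $i$ are those sites $S^{(l)}i+r$ of layer $l-1$, for $r\in\{0,\dots,R^{(l)}-1\}^2$, that lie within the array. This is the zero-padding convention of Sharir and Shashua.

A network is obtained by choosing a number of channels for each layer. The neuron at site $i$ and channel $c$ of layer $l$ has pre-activation and output

$$z^{(l)}_{i,c}=b^{(l)}_c+\sum_{r,d}w^{(l)}_{c,r,d}\;o^{(l-1)}_{S^{(l)}i+r,\,d},\qquad o^{(l)}_{i,c}=\sigma\big(z^{(l)}_{i,c}\big).$$

Throughout, $\sigma(y)$ is the sigmoid $1/(1+e^{-y})$, or $\tanh y$, or the SiLU $y/(1+e^{-y})$. Layer $L$ has a single site. It is followed by one readout neuron, regarded as layer $L+1$, whose pre-activation is the network's value $h(x)$. The *size* of a network is its number of neurons plus its number of connections. A network is *unshared* if its parameters may vary from site to site.

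The *height* of layer $l$ is $L-l$. The *receptive field* $\mathrm{RF}(v)$ of a site $v$ is the set of pixels from which a path leads to $v$. A network with fixed architecture and channel numbers *simulates* $h$ if, for every $\varepsilon>0$, some choice of its parameters gives a function within $\varepsilon$ of $h$ on all of $[M]^N$. The parameters may diverge as $\varepsilon\to0$.

## 3 Analyzing Expressive Efficiency Through Symbols

This section introduces the invariant that replaces matrix rank in our analysis. It is defined in sec. 3.1 and related to the size of networks in sec. 3.2.

### 3.1 Preliminaries

A *derivation* of a field is an additive map $\partial$, into the field or into a vector space over it, such that $\partial(ab)=a\,\partial b+b\,\partial a$. A derivation of $\mathbb R$ is *exponential* if $\partial e^a=e^a\partial a$ for all $a$.

We call the parameters of the target *generic* if, for each weight or bias $\pi$, there is an exponential derivation $\partial_\pi:\mathbb R\to\mathbb R$ with $\partial_\pi\pi=1$ that vanishes on the other parameters and on the entries of $F$. On the numbers computed by the target, $\partial_\pi$ acts as the ordinary partial derivative. Let $C$ be the common kernel of these derivations. It is a subfield of $\mathbb R$.

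We regard $\mathbb R/C$ as a vector space over $\mathbb Q$, and $\mathbb R\otimes_{\mathbb Q}(\mathbb R/C)$ as a real vector space through its first factor. The next lemma follows from work of Ax, Wilkie and Kirby (see app. B.1).

**Lemma 1.** *All parameters outside a Lebesgue null set are generic. For generic parameters there is a derivation $\Gamma:\mathbb R\to\mathbb R\otimes_{\mathbb Q}(\mathbb R/C)$ that vanishes on $C$ and on the parameters, and satisfies*

$$\Gamma(e^a)=e^a\big(\Gamma(a)+1\otimes a\big)\quad\text{for all }a\in\mathbb R.\tag{1}$$

We call $\Gamma(a)$ the *symbol* of $a$. The symbol of $h(x)$ is a sum over the target's neurons of terms of the form (sensitivity) $\otimes$ (pre-activation). Yet it depends only on the number $h(x)$, so it constrains every other network that produces this number. For a $\mathbb Q$-subspace $V\supseteq C$, let $\Gamma_V(a)$ be the image of $\Gamma(a)$ in $\mathbb R\otimes_{\mathbb Q}(\mathbb R/V)$.

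### 3.2 Bounding the Size of Networks via Symbols

Fix a generic target $h$ of depth $L$ and size $Z$. A *$p$-chain of length $j$* is a sequence of $\mathbb Q$-subspaces $V_0\subseteq\dots\subseteq V_j$ of $\mathbb R$ such that

$$\dim_{\mathbb Q}V_0\le p\qquad\text{and}\qquad \dim_{\mathbb R}\operatorname{span}\Gamma_{C+V_{i-1}}(V_i)\le p\quad(1\le i\le j).$$

It *captures* a set $X$ of inputs if $h(x)\in V_j$ for all $x\in X$. Informally, each member of a chain arises from its predecessor by one round of exponentiation and $p$ free parameters.

A simulator yields a chain, even though it reaches $h$ only in the limit (see app. B.2).

**Lemma 2.** *Suppose that a network of size $Z'$ simulates $h$, and let $j\ge1$ be at most its depth. If the inputs in $X$ have at most $\kappa$ distinct restrictions to the receptive field of each of its sites at height $j$, then $X$ is captured by a $\kappa Z'$-chain of length $j$. The simulator may be unshared, and it may mix sigmoid, tanh, SiLU and ReLU neurons.*

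The target, in turn, forces every such chain to be large (see app. B.3).

**Lemma 3.** *Let $v$ be a site of the target at height $j$, with $1\le j<L$. Suppose that the inputs in $X$ have pairwise distinct restrictions to $\mathrm{RF}(v)$. If a $p$-chain of length $j$ captures $X$, then $|X|\le pLZ$.*

## 4 The Expressive Efficiency of Arbitrary Architectures

### 4.1 The Overlap Deficit of a Pair of Architectures

Following Sharir and Shashua, the *total stride* and *total receptive field* of layer $l$ are given by $T_S^{(0)}=T_R^{(0)}=1$ and

$$T_S^{(l)}=S^{(l)}T_S^{(l-1)},\qquad T_R^{(l)}=T_R^{(l-1)}+\big(R^{(l)}-1\big)T_S^{(l-1)}.$$

The receptive field of site $(i_1,i_2)$ is the product of the two intervals $[i_aT_S,\;i_aT_S+T_R)\cap[0,H)$, for $a=1,2$.

Let $A$ and $A'$ have depths $L$ and $L'$, and write $A_j$ and $A'_j$ for their sets of sites at height $j$. The *overlap deficit* of $A'$ with respect to $A$ is

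$$\delta(A,A')=\max_{0\le j\le\min(L,L')}\ \max_{v\in A_j}\ \min_{u\in A'_j}\ \big|\mathrm{RF}(v)\setminus\mathrm{RF}(u)\big|.\tag{2}$$

It depends only on the total strides and total receptive fields.

For example, suppose that $A$ and $A'$ have the same sequence of strides. Then

$$\delta(A,A')=\max_l\Big(\min\big(H,T_R^{(l)}\big)^2-\min\big(H,T_R'^{(l)}\big)^2\Big).$$

The corner sites give the lower bound, and pairing sites of equal position gives the upper bound.

More generally, suppose that $T_S$ divides $T_S'$ at some height. Each interval of $A$ then starts at most $T_S'-T_S$ after the start of an interval of $A'$. Hence that height contributes nothing to (2) whenever

$$T_R'-T_S'\ \ge\ T_R-T_S,\tag{3}$$

that is, whenever neighboring receptive fields overlap at least as much in $A'$ as in $A$.

### 4.2 Main Results

**Theorem 1.** *Let $A$ and $A'$ be any two architectures, and let $\delta=\delta(A,A')$. Consider a target with architecture $A$ and any positive channel numbers. Let $L$ be its depth, $Z$ its size and $R$ its largest filter size.*

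*(i) For all parameters outside a null set, every network with architecture $A'$ that simulates the target has size at least*

$$\frac{M^{\delta}}{LZ}.$$

*This remains true if the simulator is unshared or also uses ReLU neurons.*

*(ii) For all parameters, the target is simulated by a network with architecture $A'$, activation $\sigma$ and shared weights, whose number of channels per layer is at most*

$$2NZ\cdot M^{2R^2\delta}.$$

*Proof sketch.* For (i), take a site $v$ attaining (2) and vary only the pixels that it sees. At the same height, every site of the simulator distinguishes at least $M^\delta$ times fewer inputs than $v$ does. Lemmas 2 and 3 turn this ratio into the bound.

For (ii), each site of the simulator tabulates the target neurons whose receptive fields it nearly covers, with one entry for every value of the pixels that it cannot see. The next layer selects the right entries by saturating its activations. A geometric claim shows that the number of unseen pixels does not accumulate from layer to layer. Complete proofs are in app. B.4. ∎

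**Corollary 1.** *Consider a family of pairs $(A,A')$ in which $R$ is bounded and $L'$ is polynomial in $Z$. Then $A'$ simulates almost every target with size polynomial in $Z$ if and only if $\delta(A,A')\log M=O(\log Z)$.*

When $\delta=0$ the overhead is polynomial for any filter sizes. Also, the parameters that violate (i) form a closed set, since only finitely many channel configurations lie below the bound. So (i) holds on an open dense set, and in particular for a dense set of rational weights.

We now turn to the common conv-pool architecture. For $H=2^n$, let $\mathcal P(B,t)$ consist of $n$ blocks followed by $2t$ fully-connected layers ($R=S=1$). Each block is a $B\times B$ layer of stride 1 followed by a $2\times2$ layer of stride 2. The case $B=1$ is non-overlapping.

**Proposition 1.** *Let $\delta=\delta\big(\mathcal P(B,0),\mathcal P(B',t)\big)$. If*

$$2^t(B'-1)\ \ge\ B-1,\tag{4}$$

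*then $\delta=0$. If (4) fails and $H\ge4B(B+2^t)$, then*

$$\delta\ \ge\ \frac{BN}{16\,(B+2^t)^2}.$$

*Proof sketch.* The extra layers align each block of the target with a block of the simulator whose total stride is $2^t$ times larger. Condition (4) then implies (3) at every height. If (4) fails, a receptive field placed across a boundary of the coarser grid loses a wide strip. See app. B.5. ∎

For fixed $B$, $B'$ and $t$, the cost of simulation is therefore polynomial when (4) holds and $M^{\Theta(N)}$ when it fails. Three cases deserve mention.

- **The benefit of overlapping does not saturate.** For every $B\ge1$ and large $H$, almost every single-channel network of type $\mathcal P(B+1,0)$ requires size $M^{\Omega(N/B)}$ from $\mathcal P(B,0)$. Simulation in the opposite direction only requires setting weights to zero.
- **A slight overlap can be amplified.** Filters of size $2\times2$ efficiently simulate filters of size $B\times B$, given $2\lceil\log_2(B-1)\rceil$ further layers. This number is independent of the image size.
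- **An absent overlap cannot be amplified.** Simulating $\mathcal P(2,0)$ by $\mathcal P(1,t)$ has deficit $\Omega(N/4^t)$ as long as $H\ge 8(2+2^t)$. Polynomial size thus requires $2t\ge\log_2N-\log_2\log_2N-O(1)$, which nearly doubles the depth.

### 4.3 Convolutional Arithmetic Circuits

In a ConvAC, a neuron multiplies affine functions of its parents, with one factor for each position of its window. Theorem 1 does not apply to this model. Saturation fails here for a different reason, and it does so at constant error.

**Theorem 2.** *Fix $B\ge1$ and let $\gamma=2\log(1+1/B)/\log(2B+2)$. For all large $H=2^n$, a ConvAC of type $\mathcal P(B+1,0)$ with at most $N$ channels per layer computes a function $h:[M]^N\to\{\pm1\}$ with the following property. Every ConvAC of type $\mathcal P(B,0)$, shared or unshared, whose mean squared error from $h$ on $\{1,2\}^N$ is at most $1/2$ has $2^{\Omega(H^\gamma)}$ channels in some layer. The implied constant depends only on $B$.*

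*Proof sketch.* Instead of cutting the image in half, we use two small regions separated by a gap. The simulator combines them only in its last $r+O(1)$ blocks, for a suitable $r=\Theta(\log H)$. Its degree in the features of either region is therefore $O(B^{2r})$, which bounds the rank of its matrix of values. The target has $\Omega((B+1)^{2r})$ paths to its output, and it uses each path for one term of an inner product modulo 2. See app. B.6. ∎

## 5 Discussion

Sharir and Shashua proposed total receptive fields and total strides as the quantities that govern the expressive efficiency of convolutional architectures. Theorem 1 shows that, for networks with the activations studied here and bounded filters, they determine which simulations have polynomial cost. It also gives an expressive reason for the special role of slight overlaps: by (4), additional depth multiplies the overlap, so it helps only if some overlap is present. The saturation conjecture, read as a statement about expressive efficiency, is false. This does not conflict with the experiments that prompted it, which concerned a single dataset.

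The closest earlier results are the rank bounds of Sharir and Shashua (2018) and their strengthening by Levine et al. (2019), which build on Cohen and Shashua (2017). They concern ConvACs, and they give lower bounds against non-overlapping networks and tensor networks. Bounding separation rank by counting monomials, as in Theorem 2, was used by Levine et al. (2020), and the inner product is the standard hard function of communication complexity. Poggio et al. (2017) showed that a network approximates a compositional function efficiently when its graph matches that of the function. Theorem 1(ii) gives a price for a mismatch.

A separate line of work compares different depths. It includes recent results for ReLU networks by Safran (2026) on continuous inputs and by Krishnan and Mossel (2026) on binary inputs. On continuous domains, generic tanh networks are determined by their functions (Fefferman, 1994; Vlačić and Bölcskei, 2021), and our Claim 3 uses the pole argument from that literature. Identifiability does not by itself give a size bound on a finite grid, where every architecture is universal.

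Our algebraic tools also have precedents. The independence result behind Lemma 1 is due to Ax (1971). Lower bounds from transcendence degree and rational dimension, and the description of limits by formal series, are familiar in algebraic complexity (Shoup and Smolensky, 1991; Bürgisser et al., 1997). Claim 1 is in the spirit of the valuation inequality of Wilkie (1996).

Our results have three limitations. First, Theorem 1(i) shows that a small simulator has error bounded away from zero, but it does not quantify that error. Quantitative lower bounds against deep networks meet barriers from circuit complexity (Vardi and Shamir, 2020), and the known bounds for explicit Boolean functions against deep sigmoid networks are only polynomial (Li et al., 2026). Second, the theorem excludes ReLU targets. It cannot hold for them as stated, since they are constant on the grid for a set of weights of positive measure. Third, the exponents in (i) and (ii) differ by a factor of order $R^2$, and we do not know how much of this factor is necessary.

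## A Background on Exponential Fields

We rely on three published results. All three are unconditional.

**Fact 1** (Kirby, 2010, Theorem 1.1; the real case is due to Wilkie). *Let $Y\subset\mathbb R$ be finite. Suppose that every exponential derivation of $\mathbb R$ vanishing on $Y$ also vanishes at $a$. Then $a$ is a coordinate of a solution, with non-zero Jacobian determinant, of a square system of equations built from the unknowns, integers and elements of $Y$ by $+$, $\times$ and $\exp$.*

For fields $k\subseteq K$, let $d:K\to\Omega_{K/k}$ be the universal derivation vanishing on $k$. Every derivation $\partial:K\to K$ vanishing on $k$ induces a linear functional $f\,dg\mapsto f\,\partial g$ on $\Omega_{K/k}$. It also induces an additive map, the Lie derivative, given by $\mathcal L_\partial(f\,dg)=(\partial f)\,dg+f\,d(\partial g)$.

**Fact 2** (Ax, 1971; Rosenlicht, 1976, Proposition 4). *Let $k\subseteq K$ have characteristic zero. Let $c_1,\dots,c_m\in k$ be linearly independent over $\mathbb Q$, let $u_1,\dots,u_m\in K^\times$, and let $y\in K$. If $\sum_qc_q\,du_q/u_q=dy$ in $\Omega_{K/k}$, then every $u_q$ is algebraic over $k$.*

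For an ordered abelian group $G$, written multiplicatively, the *Hahn field* $\mathbb K=\mathbb R((G))$ consists of the series $\sum_gc_gg$ with real coefficients and reverse well-ordered support. It is ordered by the sign of the leading coefficient. The series supported on $\{g\le1\}$ form the ring $\mathcal O$ of *finite* elements, which are those bounded in absolute value by a real number. Taking the coefficient of $1$ is a ring homomorphism $\mathrm{st}:\mathcal O\to\mathbb R$. Its kernel consists of the *infinitesimals*.

**Fact 3** (van den Dries, Macintyre and Marker, 1997). *There are a Hahn field $\mathbb K$, a subfield $\mathbb T\supsetneq\mathbb R$ of $\mathbb K$ and an exponential function on $\mathbb T$ with two properties. First, $\mathbb T$ and $\mathbb R$ satisfy the same first-order statements in $+,\times,<,\exp$ with real parameters. Second, $e^\epsilon=\sum_{m\ge0}\epsilon^m/m!$ for every infinitesimal $\epsilon\in\mathbb T$.*

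## B Deferred Proofs

### B.1 Proof of Lemma 1

Fix a parameter $\pi$, and let $Y$ consist of the other parameters and the entries of $F$. If $\partial_\pi$ does not exist, then by Fact 1 the value of $\pi$ is a coordinate of a non-singular solution of one of countably many systems. For each system, the parameter vectors with this property form a projection of a locally closed set, which is $\sigma$-compact and hence measurable. Non-singular solutions are isolated, so this set meets every line in direction $\pi$ in countably many points. By Fubini's theorem it is null. This proves the first assertion.

Now let the parameters be generic. The field $C$ is closed under $\exp$, and it contains every real number that is algebraic over it. In $\Omega=\Omega_{\mathbb R/C}$ put

$$\omega(a)=\frac{de^a}{e^a}-da.$$

This is additive in $a$ and vanishes on $C$, so it induces an $\mathbb R$-linear map $\omega:\mathbb R\otimes_{\mathbb Q}(\mathbb R/C)\to\Omega$.

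We recall Ax's argument that this map is injective. Otherwise, take a shortest relation $\sum_if_i\,\omega(a_i)=0$ in which $f_1=1$ and the $a_i$ are $\mathbb Q$-independent modulo $C$. For every $\partial=\partial_\pi$,

$$\mathcal L_\partial\,\omega(a)=d\Big(\frac{\partial e^a}{e^a}-\partial a\Big)=0.$$

Hence $\sum_i(\partial f_i)\,\omega(a_i)=0$. This relation is shorter, so it is trivial, and every $f_i$ lies in $C$. Write $f_i=\sum_qn_{iq}c_q$, with integers $n_{iq}$ and $\mathbb Q$-independent $c_q\in C$. Put $u_q=\exp(\sum_in_{iq}a_i)$. The relation becomes $\sum_qc_q\,du_q/u_q=d(\sum_if_ia_i)$. By Fact 2, $u_q\in C$, and therefore $\sum_in_{iq}a_i\in C$. Thus all $n_{iq}$ vanish, contradicting $f_1=1$.

The functionals induced by the $\partial_\pi$ vanish on the image of $\omega$ and are dual to the differentials $d\pi$. So the $d\pi$ are linearly independent modulo that image. We may therefore choose a linear left inverse $\psi$ of $\omega$ with $\psi(d\pi)=0$ for all $\pi$. Then $\Gamma=\psi\circ d$ has the required properties. ∎

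### B.2 Proof of Lemma 2

We replace the approximating sequence of networks by a single network with weights in $\mathbb T$. The following claim lets us return from $\mathbb T$ to $\mathbb R$ without increasing $p$.

**Claim 1.** *Let $\Theta\subset\mathbb T$ have at most $p$ elements. Let $U_0\subseteq\dots\subseteq U_j$ be finite-dimensional $\mathbb Q$-subspaces of $\mathbb T$. Suppose that $U_0\subseteq\operatorname{span}_{\mathbb Q}\Theta$, and that $U_r$ lies in the field $\mathbb Q(\Theta,\exp U_{r-1})$ for $1\le r\le j$. Then the spaces $V_r=\mathrm{st}(U_r\cap\mathcal O)$ form a $p$-chain.*

*Proof.* Clearly $\dim V_0\le p$. Fix $i\ge1$ and put $V=C+V_{i-1}$. Suppose that there are $a_1,\dots,a_{p+1}\in U_i\cap\mathcal O$ for which the vectors $\Gamma_V(\mathrm{st}\,a_k)$ are linearly independent. We will construct a derivation of $\mathbb K$ that vanishes on $U_i$, and obtain a contradiction by taking standard parts.

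*Derivations acting on coefficients.* Compose $\Gamma_V$ with functionals dual to these vectors. This gives derivations $\Delta_1,\dots,\Delta_{p+1}$ of $\mathbb R$ with $\Delta_k(\mathrm{st}\,a_{k'})=1_{[k=k']}$. By (1), $\Delta_ke^a=e^a\Delta_ka$ for all $a\in V$. Extend them to $\mathbb K$ by $\Delta_k\sum c_gg=\sum(\Delta_kc_g)g$.

*Derivations acting on monomials.* Choose $b_1,\dots,b_m\in U_{i-1}$, linearly independent over $\mathbb Q$ modulo $\mathcal O$, such that for each $r<i$ those lying in $U_r$ span $U_r$ modulo $U_r\cap\mathcal O$. Let $g_q$ be the leading monomial of $e^{b_q}$.

These monomials are multiplicatively independent. Indeed, if $\prod g_q^{n_q}=1$, then $\exp(\sum n_qb_q)$ lies between two positive reals. Hence $\sum n_qb_q$ is finite, and all $n_q$ vanish. Since $(\mathbb R,+)$ is divisible, there are homomorphisms $\lambda_q:G\to(\mathbb R,+)$ with $\lambda_q(g_{q'})=1_{[q=q']}$. Define derivations $E_q\sum c_gg=\sum\lambda_q(g)c_gg$.

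*Properties.* Each $\Delta_k$ and $E_q$ acts term by term, so it preserves $\mathcal O$ and commutes with the infinite sum in Fact 3. We use three consequences.

(a) For finite $a$, we have $\mathrm{st}(\Delta_ka)=\Delta_k(\mathrm{st}\,a)$ and $\mathrm{st}(E_qa)=0$.

(b) If $y\ne0$ has leading monomial $g$, then $\Delta_ky/y$ and $E_qy/y$ are finite, and $\mathrm{st}(E_qy/y)=\lambda_q(g)$. To see this, write $y$ as $g$ times a unit of $\mathcal O$.

(c) Every $\mathbb K$-linear combination $\Delta$ of these derivations satisfies $\Delta e^a=e^a\Delta a$ for $a\in U_{i-1}\cap\mathcal O$. To see this, write $e^a=e^{\mathrm{st}\,a}e^\epsilon$ with $\epsilon$ infinitesimal, and use $\mathrm{st}\,a\in V$.

*Conclusion.* Consider $\Delta=\sum_k\alpha_k\Delta_k+\sum_q\beta_qE_q$, with $p+1+m$ unknown coefficients in $\mathbb K$. The conditions

$$\Delta\theta=0\quad(\theta\in\Theta),\qquad \Delta e^{b_q}=0\quad(1\le q\le m)$$

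are at most $p+m$ homogeneous linear equations. Take a non-zero solution and divide it by a coefficient of largest absolute value. All coefficients are then finite, and one of them equals 1.

We show by induction that $\Delta$ vanishes on $U_r$ for all $r\le i$. This is clear for $r=0$. Suppose that it holds for some $r<i$. The map $a\mapsto\Delta e^a/e^a$ is additive, hence $\mathbb Q$-linear. It vanishes on $U_r\cap\mathcal O$ by (c), and on the $b_q$ by construction. So $\Delta$ vanishes on $\exp U_r$, and hence on $\mathbb Q(\Theta,\exp U_r)\supseteq U_{r+1}$.

In particular $\Delta a_k=0$, and (a) gives $\mathrm{st}\,\alpha_k=0$ for every $k$. Taking standard parts in $\Delta e^{b_q}/e^{b_q}=0$ and using (b) then gives $\mathrm{st}\,\beta_q=0$ for every $q$. This contradicts the normalization. ∎

*Proof of Lemma 2.* That the network simulates $h$ is a first-order statement, whose real parameters are the entries of $F$ and the finitely many values of $h$. By Fact 3 it holds in $\mathbb T$. Taking $\varepsilon$ infinitesimal gives weights in $\mathbb T$ for which the output $h'(x)$ is finite and $\mathrm{st}\,h'(x)=h(x)$ for all $x$.

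Let $l$ be the simulator's layer at height $j$. Let $\Theta$ consist of:

- the products $w\cdot o(x)$, for $x\in X$, carried by the connections from layer $l$ to layer $l+1$;
- the biases of layer $l+1$;
- all parameters of later layers.

Each connection contributes at most $\kappa$ elements and each neuron at most one, so $|\Theta|\le\kappa Z'$.

For $0\le r\le j$, let $U_r$ be the $\mathbb Q$-span of the pre-activations in layers $l+1,\dots,l+1+r$ on inputs from $X$. Then $U_0\subseteq\operatorname{span}_{\mathbb Q}\Theta$. The output of a neuron with pre-activation $z$ lies in $\mathbb Q(z,e^z)$, and this includes ReLU neurons. By induction, $U_r\subseteq\mathbb Q(\Theta,\exp U_{r-1})$. Layer $l+1+j$ is the readout, so $h'(x)\in U_j$ for $x\in X$. Claim 1 now gives the required chain. ∎

### B.3 Proof of Lemma 3

All neurons in this subsection belong to the generic target. We write a pre-activation as $z=b+\sum_kw_ko_k$. Although parameters are shared between sites, the bias and the weights entering *one* neuron are distinct parameters. None of them occurs in an earlier layer.

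We have $\sigma(y)=\rho(y,e^y)$ for a rational function $\rho$ over $\mathbb Q$. Put $\tau(y)=e^y\rho_2(y,e^y)$, where $\rho_2$ is the derivative in the second argument. For sigmoid and tanh, $\tau=\sigma'>0$. For SiLU, $\tau(y)=ye^y/(1+e^y)^2$. Every pre-activation is non-zero, because $\partial_bz=1$, so $\tau(z)\ne0$ in all three cases. By Lemma 1,

$$\Gamma_V(z)=\sum_kw_k\,\Gamma_V(o_k),\qquad\Gamma_V(\sigma(z))=\sigma'(z)\,\Gamma_V(z)+\tau(z)\otimes z.\tag{5}$$

**Claim 2.** *Fix an input and a $\mathbb Q$-subspace $V\supseteq C$.*

*(a) If all pre-activations lie in $V$, then $\Gamma_V$ vanishes on all of them.*

*(b) If a neuron with pre-activation $z'$ feeds a neuron with pre-activation $z$, and $\Gamma_V(z)=0$, then $z'\in V$.*

*Proof.* Part (a) follows from (5) by induction on layers, since the outputs of layer 0 lie in $C$.

For (b), let derivations of $\mathbb R$ act on the first factor of $\mathbb R\otimes_{\mathbb Q}(\mathbb R/V)$. This action obeys the Leibniz rule with respect to real scalars. An exponential derivation that kills a number $y$ also kills $\sigma(y)$, $\sigma'(y)$ and $\tau(y)$. So by (5) and induction, $\partial_\pi$ kills both $o$ and $\Gamma_V(o)$ for every output $o$ in a layer before that of $\pi$.

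Apply $\partial_w$ to $\Gamma_V(z)=0$, where $w$ is the weight joining the two neurons. We obtain

$$\sigma'(z')\,\Gamma_V(z')+\tau(z')\otimes z'=0.\tag{6}$$

Write $z'=b'+\sum_kw'_ko'_k$, and consider the exponential derivation

$$\partial=\sum_kw'_k\,\partial_{w'_k}-(z'-b')\,\partial_{b'}.$$

It kills $z'$, and hence $\sigma'(z')$ and $\tau(z')$. By (5) it fixes $\Gamma_V(z')$. Applying $\partial$ to (6) therefore gives $\sigma'(z')\Gamma_V(z')=0$. Subtracting this from (6) leaves $\tau(z')\otimes z'=0$. Since $\tau(z')\ne0$, we conclude that $z'\in V$. ∎

**Claim 3.** *Let $v$ be a site in a layer $l\ge1$, and let $z$ be the pre-activation of a neuron whose site has $v$ as a parent. If the inputs in $X$ have pairwise distinct restrictions to $\mathrm{RF}(v)$, then the numbers $z(x)$, for $x\in X$, are $\mathbb Q$-linearly independent modulo $C$.*

*Proof.* We begin with an observation. Let $b$ be a bias, and let $y_1,\dots,y_m$ be distinct reals killed by $\partial_b$. Then the numbers $\sigma(b+y_k)$ are $\mathbb Q$-independent. Indeed, suppose that $\sum q_k\sigma(b+y_k)=0$. Applying $\partial_b$ repeatedly shows that all derivatives of $y\mapsto\sum q_k\sigma(y+y_k)$ vanish at $b$, so this meromorphic function is identically zero. The function $\sigma$ has poles, all on the imaginary axis. Distinct real shifts of it therefore have disjoint sets of poles, and all $q_k$ vanish.

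Next, the pre-activation of any neuron determines the input on its receptive field. Suppose that it takes the same value at $x$ and $x'$. Applying $\partial_{w_k}$ gives $o_k(x)=o_k(x')$ for each incoming connection. In layer 1 this identifies the pixels, since the rows of $F$ are distinct. In a later layer, the observation shows that the pre-activations at the parent sites agree, and we use induction.

Finally, suppose that $\sum_xq_xz(x)\in C$ with rational $q_x$. Let $z'(x)=b+y_x$ be the pre-activation of a neuron at $v$, where $b$ is its bias. Let $w$ be the weight from that neuron to ours. Applying $\partial_w$ gives $\sum_xq_x\sigma(b+y_x)=0$. The $y_x$ are distinct by the previous paragraph, so all $q_x$ vanish. ∎

*Proof of Lemma 3.* Let $V_0\subseteq\dots\subseteq V_j$ be the chain. Choose a path of neurons from a child of $v$ to the readout, and denote their pre-activations by $z_0,z_1,\dots,z_j=h$. For $Y\subseteq X$, let $W(Y)$ be the $\mathbb Q$-span of all pre-activations of the target on inputs from $Y$. Then $\dim W(Y)\le Z|Y|$.

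We construct sets $Y_i\subseteq X$, for $i=j,j-1,\dots,0$, such that

$$|Y_i|\le(j-i)p\qquad\text{and}\qquad z_i(x)\in C+V_i+W(Y_i)\quad\text{for all }x\in X.\tag{7}$$

Since the chain captures $X$, we may take $Y_j=\emptyset$.

Given $Y_i$ with $i\ge1$, put $V=C+V_{i-1}+W(Y_i)$. The map $\Gamma_V$ vanishes on $C$, and by Claim 2(a) it vanishes on $W(Y_i)$. Its values on $V_i$ span a real space of dimension at most $p$. By (7), so do the vectors $\Gamma_V(z_i(x))$, for $x\in X$. Choose at most $p$ inputs whose vectors span the rest, and add them to $Y_i$ to form $Y_{i-1}$.

Put $V'=C+V_{i-1}+W(Y_{i-1})$. By Claim 2(a), $\Gamma_{V'}(z_i(x))=0$ for the chosen inputs. Since $\Gamma_{V'}$ is $\Gamma_V$ followed by an $\mathbb R$-linear map, this equality holds for all $x\in X$. Claim 2(b) gives $z_{i-1}(x)\in V'$, which is (7) for $i-1$.

At $i=0$, Claim 3 and (7) give

$$|X|\le\dim V_0+\dim W(Y_0)\le p+jpZ\le pLZ.\qquad∎$$

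### B.4 Proof of Theorem 1

*Proof of part (i).* By Lemma 1 we may assume that the parameters are generic. We may also assume that $\delta>0$. Let $j$ and $v$ attain the maximum in (2). Heights $0$ and $L$ contribute nothing to (2), so $1\le j<L$.

Let $X$ be the set of inputs equal to 1 outside $\mathrm{RF}(v)$. Every site of $A'$ at height $j$ misses at least $\delta$ pixels of $\mathrm{RF}(v)$. So Lemma 2 applies to any simulator, of size $Z'$ say, with $\kappa=|X|M^{-\delta}$. Lemma 3 then gives $|X|\le|X|M^{-\delta}Z'LZ$, as required. ∎

Part (ii) needs an assignment of target sites to simulator sites that is consistent across layers. Put $j^*=\min(L,L')$.

**Claim 4.** *There is a relation of closeness between $A_j$ and $A'_j$, for $0\le j\le j^*$, with the following properties.*

*(a) The two sites at height 0 are close.*

*(b) If $v$ is close to $u$, then $|\mathrm{RF}(v)\setminus\mathrm{RF}(u)|\le2\delta$.*

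*(c) If $v$ is close to $u$ at a height $j<j^*$, then every parent of $v$ is close to some parent of $u$.*

*Proof.* We work with one coordinate at a time. For the target we use the intervals $[iT_S,\,iT_S+T_R)\cap[0,H)$. For the simulator we omit the intersection with $[0,H)$. This changes none of the set differences below, and it makes the simulator's intervals at a given height translates of each other.

Let $\ell_j$ be the length of the target's first interval at height $j$. It is the largest length at that height, and $\ell_{j+1}\le\ell_j$. Call a target interval $I$ *close* to a simulator interval $J$ at height $j$ if $|I\setminus J|\le\delta/\ell_j$. Call two sites close if they are close in both coordinates. Properties (a) and (b) are immediate.

Every target interval $I$ is close to some $J$. Indeed, by (2) there is a simulator field $J\times\tilde J$ that misses at most $\delta$ pixels of $I\times[0,\ell_j)$, and it misses at least $|I\setminus J|\,\ell_j$ of them.

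For (c), let $I$ be close to $J$ at height $j$, and let $K\subseteq I$ be a parent of $I$. Let $J_0$ be a simulator interval at height $j+1$ to which $K$ is close. If $J_0$ is a parent of $J$, we are done. Otherwise $J_0$ precedes the first parent of $J$ or follows the last. Let $J_1$ be that extreme parent.

The intervals $J_1$ and $J$ share their endpoint on the side facing $J_0$. For the last parent, this holds because the existence of $J_0$ shows that the window is not cut off by the boundary. The two cases are now symmetric, so suppose that $J_0$ is on the left.

- If no point of $K$ lies to the right of $J_1$, then $K\setminus J_1\subseteq I\setminus J$. Hence $|K\setminus J_1|\le\delta/\ell_j\le\delta/\ell_{j+1}$.
- Otherwise, since $K$ is an interval, the translation taking $J_0$ to $J_1$ maps $K\cap J_0$ into $K\cap J_1$. Hence $|K\setminus J_1|\le|K\setminus J_0|$.

In both cases $K$ is close to $J_1$. ∎

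*Proof of part (ii).* We first construct an unshared simulator. For an assignment $\alpha$ of templates to some pixels, let $x^\alpha$ be the input $x$ overwritten by $\alpha$. To each site $u$ of the simulator we attach the following functions of $x$:

1. the indicators $1_{[x_i=a]}$, for $i\in\mathrm{RF}(u)$ and $a\in[M]$;
2. if $u$ has height at most $j^*$, the target outputs $o_{v,c}(x^\alpha)$, for every $v$ close to $u$, every channel $c$ and every assignment $\alpha$ to $\mathrm{RF}(v)\setminus\mathrm{RF}(u)$.

We prove by induction on the simulator's layers that, simultaneously for all sites $u$ of a layer, these functions can be approximated arbitrarily well by affine functions of the channels at $u$.

In layer 0, each attached function depends only on the pixel $u$. It is linear in the channels at $u$, because $F$ is non-singular.

For the inductive step, put $\tilde\sigma=\sigma-\lim_{y\to-\infty}\sigma(y)$. The limit is finite for all three activations. Let $g$ and $\mu$ be affine combinations of functions attached to the parents of $u$, with $\mu$ taking non-negative integer values. Then

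$$\lim_{\lambda\to\infty}\tilde\sigma(g-\lambda\mu)=\tilde\sigma(g)\,1_{[\mu=0]}.\tag{8}$$

The set of inputs is finite. So, up to an additive constant, one channel at $u$ can approximate the right side of (8): first choose $\lambda$, and then choose the accuracy of the previous layer.

Taking $g=1$ and $\mu=1-1_{[x_i=a]}$ provides the indicators, since $\tilde\sigma(1)\ne0$. This uses at most $NM\le Z$ channels. At height $L$ the target sites are pixels, so the functions of the second kind are affine in the indicators. It remains to provide those functions at heights $j<j^*$.

Let $v$ be close to $u$. By Claim 4, each parent $v'$ of $v$ is close to some parent $u(v')$ of $u$. Put

$$Q_{v'}=\mathrm{RF}(v')\setminus\mathrm{RF}(u(v')),\qquad Q=\bigcup_{v'}Q_{v'}.$$

Then $|Q|\le2R^2\delta$ and $Q\setminus\mathrm{RF}(u)=\mathrm{RF}(v)\setminus\mathrm{RF}(u)$. For a channel $c$ and an assignment $\beta$ to $Q$, use the target's parameters to define

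$$g_\beta(x)=b_c+\sum_{v',d}w_{c,v',d}\;o_{v',d}\big(x^{\beta|Q_{v'}}\big),\qquad\mu_\beta(x)=\sum_{i\in Q\cap\mathrm{RF}(u)}1_{[x_i\ne\beta_i]}.$$

Both are affine combinations of functions attached to the parents of $u$.

Let $\alpha$ be an assignment to $\mathrm{RF}(v)\setminus\mathrm{RF}(u)$. For each $x$, exactly one extension $\beta$ of $\alpha$ to $Q$ has $\mu_\beta(x)=0$. For that extension, $x^{\beta|Q_{v'}}$ agrees with $x^\alpha$ on $\mathrm{RF}(v')$ for every $v'$, so $g_\beta(x)=z_{v,c}(x^\alpha)$. Consequently

$$\sum_{\beta\text{ extends }\alpha}\tilde\sigma\big(g_\beta(x)\big)\,1_{[\mu_\beta(x)=0]}=\tilde\sigma\big(z_{v,c}(x^\alpha)\big),$$

which is $o_{v,c}(x^\alpha)$ up to an additive constant. By (8), one channel for each triple $(v,c,\beta)$ suffices. This completes the induction, with at most $2ZM^{2R^2\delta}$ channels per site.

At height 0 the attached functions include all outputs of the target's last layer, so the readout can approximate $h$.

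To share weights, give each site of a layer its own block of channels, as in the proof of Theorem 2 of Sharir and Shashua (2018). The filter of a block reads, at each window position, the block of the corresponding parent. In layer 1 it reads the representation channels. At its own site, each block then computes what the unshared network computed there. This multiplies the number of channels by at most $N$. ∎

### B.5 Proof of Proposition 1

Put $s=2^m$. By the recursions of sec. 4.1, layers $2m$ and $2m+1$ of $\mathcal P(B,0)$ both have total stride $s$. Their values of $T_R-T_S$ are

$$(B-1)(s-1)\qquad\text{and}\qquad(B-1)(2s-1),$$

respectively. At heights up to $2t$ the simulator sees the whole image. At greater heights, layer $l$ of the target corresponds to layer $l+2t$ of the simulator. That layer obeys the same formulas with $B'$ and $s'=2^ts$.

Suppose that (4) holds. Since $s'-1\ge2^t(s-1)$ and $2s'-1\ge2^t(2s-1)$, condition (3) holds at all these heights. Hence $\delta=0$.

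Suppose that (4) fails, so that $2^t(B'-1)\le B-2$. Let $s$ be the largest power of two with $(B+2^t)s\le H$. Then $s>H/(2(B+2^t))\ge2B$. In layer $2m$ of the target, consider the interval

$$I=\big[s'-s,\ s'+(B-1)(s-1)\big).$$

It lies within $[0,H)$ and has length at least $Bs/2$.

The first interval of the corresponding simulator layer ends at $s'+(B'-1)(s'-1)\le s'+(B-2)s$. It therefore misses at least $s-B+1\ge s/2$ points of $I$. Every other interval starts at $s'$ or later, and misses at least $s$ points of $I$. The site with receptive field $I\times I$ thus gives

$$\delta\ \ge\ \frac s2\cdot\frac{Bs}2\ \ge\ \frac{BN}{16\,(B+2^t)^2}.\qquad∎$$

### B.6 Proof of Theorem 2

Call the output layer of the $i$-th block *level $i$*. With filters of size $B$, its total stride is $2^i$ and its total receptive field is $B(2^i-1)+1\le B2^i$. Put

$$\beta=B+1,\qquad a=\lceil\log_2(B+2)\rceil,\qquad r=\Big\lfloor\frac{n-2a}{\log_2(2\beta)}\Big\rfloor,\qquad k=\beta^{2r-2},$$

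and let $m=n-a-r$ and $m'=m-a$. For large $n$ we have $r\ge2$, and the choice of $r$ gives $2^{m'}\ge\beta^r$.

*The two regions.* In the target, the corner site of level $n-a$ has total receptive field at most $\beta2^{n-a}\le H$, so no padding enters its computation. It is reached from level $m$ by $(4\beta^2)^r$ paths, which start at no more than $(\beta2^r)^2$ sites. Hence some site $v$ of level $m$ has at least $k$ distinct paths to this corner site, and so to the output.

The receptive field of $v$ contains a square of side $2^m$ whose corner coordinates are multiples of $2^m$. Consider the sub-squares of side $2^{m'}$ at its top-left and top-right corners. They are separated by $2^m-2\cdot2^{m'}\ge B2^{m'}$ columns, and each has at least $k$ pixels. Choose distinct pixels $p_1,\dots,p_k$ in the first and $q_1,\dots,q_k$ in the second, and define

$$h(x)=\prod_{i=1}^k\Big(1-2\cdot1_{[x_{p_i}=2]}\,1_{[x_{q_i}=2]}\Big).$$

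*The target computes $h$.* A ConvAC neuron can ignore any window position by using zero weights and bias 1. It can therefore copy an affine function of one parent, or multiply affine functions of distinct parents. Each channel below is read at only one site, so weight sharing is no constraint.

For each $i$, copy the indicators of $p_i$ and $q_i$ along paths to $v$. Multiply them where the paths first meet, and copy the product on to $v$. This uses at most $2k$ channels per layer. Every factor of $h$ is now an affine function of the channels at $v$.

Read the $k$ paths from $v$ to the output backwards, and merge their common initial segments. The result is a tree with $k$ leaves, in which the children of a node lie at distinct parent sites. Give each leaf one factor of $h$, and give each internal node a channel that multiplies its children. The root computes $h$, and no layer uses more than $2k\le N$ channels.

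*The lower bound.* Suppose that a ConvAC of type $\mathcal P(B,0)$, with at most $D$ channels per layer, has mean squared error at most $1/2$. By averaging, we can fix all pixels other than the $p_i$ and $q_i$ so that the error is still at most $1/2$. Arrange the values of this ConvAC in a $2^k\times2^k$ matrix, with rows indexed by the assignments to the $p_i$ and columns by the assignments to the $q_i$.

The corresponding matrix of $h$ is a Hadamard matrix, all of whose singular values equal $2^{k/2}$. By the Eckart–Young theorem, a matrix of rank $\varrho$ has mean squared error at least $1-\varrho/2^k$ from it. So our matrix has rank at least $2^{k-1}$.

No site at level $m'$ of the approximating ConvAC sees both sub-squares, and at most $B^2$ sites see the first. Regard their at most $B^2D$ channels as variables. These variables depend only on the row, and all other channels of that level depend only on the column.

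Every site feeds at most $B^2$ sites of a stride-1 layer and exactly one site of a stride-2 layer. The output is therefore a polynomial in our variables whose degree is at most the number of paths from their sites to the output. This number is at most

$$d=B^2\cdot B^{2(n-m')}=B^{2r+4a+2}.$$

The polynomial has at most $(B^2D+1)^d$ monomials, and each contributes a matrix of rank at most one. Hence

$$\log_2(B^2D+1)\ \ge\ \frac{k-1}{d}\ =\ \Omega\big((1+1/B)^{2r}\big)\ =\ \Omega(H^\gamma),$$

where the last step uses $r=n/\log_2(2B+2)-O(1)$. ∎
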